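# Beyond Majority Voting: The Optimal Distortion of Redundant Distributed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training can be derailed by *Byzantine* workers that report false gradients to the *parameter server* (PS). A standard defense gives each gradient task to $r$ workers, each of which handles $l$ tasks. Against an *omniscient* adversary controlling a fraction $\epsilon<1/2$ of the $K$ workers, ByzShield bounds the fraction of distorted gradients by $2r\epsilon^2/(1+(r-1)\epsilon)$. Its successor Aspis reaches about $\frac12(2\epsilon)^r$, but needs load $l=\binom{K-1}{r-1}$ and a maximum-clique search.

We determine the smallest distortion over all assignments and all decoders. For fixed $r$ and at least $\max(r,\ln K)$ Byzantines, our formula is tight up to a constant factor at every load $l\ge3$. It is tight up to $1+o(1)$ whenever $l$ is asymptotically above or below the threshold $\epsilon^{1-r}\ln(1/\epsilon)$. Above this threshold, the optimum is asymptotically $\frac12(2\epsilon)^r$ on large clusters, and a deterministic linear-time decoder attains it. In particular, for fixed $\epsilon$, this value is attainable with exactly the computation and communication of ByzShield. We also determine the optimum under majority voting to the same precision.

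## 1 Introduction

Large models are commonly trained on a cluster in which workers compute gradients and a central PS combines them. If some workers are faulty or malicious, the PS may update the model with wrong values. Replicating each computation lets the PS compare answers, but recovering every gradient against $q$ Byzantines requires $2q+1$ replicas [1]. With fewer replicas some gradients are distorted, and the question is how many.

Konstantinidis and Ramamoorthy [2] studied this question for an adversary that knows the assignment. Their scheme, ByzShield, assigns tasks by Latin squares or Ramanujan bigraphs and takes a majority vote on each task. With $\epsilon=q/K$, their main bound on the distorted fraction is

$$\hat\epsilon\le\frac{2r\epsilon^2}{1+(r-1)\epsilon}.\tag{1}$$

This bound is quadratic in $\epsilon$ for every fixed $r$. Their later scheme, Aspis [3, 4], has a guarantee of order $\epsilon^r$, but it splits every batch into $\binom Kr$ tasks. These works leave open the best distortion for a given replication and load.

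### 1.1 Contributions

Our main result, Theorem 1, gives the optimal distortion as a function of the load, both for arbitrary decoders and for majority voting. It includes the leading constant, except when the load is within a constant factor of a threshold.

At heavy loads, we come within a factor $1+\eta$ of the Aspis guarantee with load $O_r(\eta^{-2}\epsilon^{1-r}\ln(1/\epsilon))$, independently of $K$. A linear-time scan replaces the clique search. We prove that no scheme beats this guarantee and that the dependence of the load on $\epsilon$ is optimal. We also give a deterministic assignment that replaces (1) by $\frac12(2\epsilon)^r+o(1)$ at the parameters of ByzShield.

At light loads, we introduce a decoder that spreads the risk of error evenly over suspicious workers. It asymptotically matches our lower bound for all decoders. This decoder is randomized and uses exhaustive search. The linear-time decoder is within a factor of two of the best decoder on every assignment.

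### 1.2 Related Work

*DRACO* [1] recovers all gradients when $r\ge2q+1$. *DETOX* [5] uses less replication, but its guarantees require the Byzantines to be placed at random relative to the assignment. The schemes in [6, 7] reduce the replication needed for exact recovery by having the PS compute some gradients itself, which our model does not allow.

*Aspis* [3, 4] is the closest work. It creates one task for every $r$-set of workers, and its stated guarantee is $\frac12\binom{2q}r$ distorted tasks. The attack in our Claim 1 is the one used there against Aspis itself, and it is related to the converse for DRACO. Discarding pairs that disagree is a classical idea, used in the Boyer–Moore vote [8] and in corruption detection [9].

The number of tasks that a small set of workers can control has been studied for replica placement [10], dispersers [11] and hypergraph samplers [12]. Averaging bounds, union bounds for random assignments and expander walks are standard in that literature. In our notation, Alev and First [12] improve the averaging bound for sets of density $\delta$ by an additive $\Omega(\delta(1-\delta)^2/l)$ when $K$ is large compared with $l$.

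One case of our lower bound uses the theorems of Janzer, Sudakov and Tomon [13] on small dense subgraphs, which settled conjectures of Feige and Wagner and of Verstraëte. Kuang and Wang [14] extended that work to hypergraphs by a reduction to graphs. We also reduce to graphs and claim no novelty for this idea. We prove the version needed here, which has repeated edges and a prescribed set size.

## 2 Parallel Training Formulation

We consider one training iteration in the model of [2]. Throughout, $r\ge3$ is odd, $r'=(r+1)/2$, and $r$ divides $K$, as in both constructions of [2].

**Worker Assignment**: The batch is split into $f$ *files*. A bipartite graph assigns file $i$ to a *group* $F_i$ of $r$ distinct workers from the worker set $\mathcal U$. Each worker receives $l$ files, so $f=Kl/r$. Different files may have the same group.

**Byzantine Attack Model**: The true gradients $\mathbf g_i\in\mathbb R^d$ are arbitrary and unknown to the PS. An honest worker returns $\mathbf g_i$ for each of its files. The adversary knows the gradients, the assignment and the protocol. It chooses a set $A$ of at most $q<K/2$ workers and sets their responses arbitrarily.

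**Training Protocol**: A *decoder* maps all responses to estimates $\mathbf m_1,\dots,\mathbf m_f$, which are then aggregated to update the model. It may toss coins after the responses arrive. Besides majority voting on each file, we use the following decoder, which does not need to know $q$.

> **Algorithm 1: Pairing decoder.**
> 1. Set $M=\emptyset$ and scan the files. While two workers outside $M$ disagree on the current file, add both to $M$.
> 2. After the scan, for each file with $F_i\not\subseteq M$, output the common response of the workers in $F_i\setminus M$.
> 3. For each file with $F_i\subseteq M$, output the majority response, or any response if there is no majority.

**Figures of Merit**: File $i$ is *distorted* if $\mathbf m_i\ne\mathbf g_i$. Let $c^{(q)}_{\max}$ be the worst-case number of distorted files, in expectation over the decoder's coins, and let $\hat\epsilon=c^{(q)}_{\max}/f$. For given $(K,q,r,l)$, let $c^*$ be the infimum of $c^{(q)}_{\max}$ over all assignments and decoders. Let $c^*_{\rm maj}$ be the minimum over all assignments under majority voting.

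## 3 Density Properties of Bipartite Graphs and Byzantine Resilience

For a set $T$ of workers, define

$$n_k(T)=|\{i:|F_i\cap T|\ge k\}|,\qquad N_k(s)=\max_{|T|\le s}n_k(T).$$

Majority voting has $c^{(q)}_{\max}=N_{r'}(q)$. Averaging over all sets of size $s$ gives

$$N_k(s)\ge\mu_k(s):=f\,p_k(s),\qquad p_k(s):=\binom Kr^{-1}\sum_{j=k}^r\binom sj\binom{K-s}{r-j}.\tag{2}$$

In particular, $p_r(2q)=\binom{2q}r/\binom Kr\le(2\epsilon)^r$.

The next two claims show that the best decoder is governed by $N_r(2q)$, the largest number of groups contained in $2q$ workers. Proofs are deferred to the Appendix.

**Claim 1.** *For every assignment and every decoder, $c^{(q)}_{\max}\ge\frac12N_r(2q)$.*

Call a triple $(D,A_1,A_2)$ of disjoint worker sets *admissible* if $|D|\le|A_1|$ and $|A_1|+|A_2|\le q$. An $r$-set is *vulnerable* for the triple if it lies in $D\cup A_1\cup A_2$ and either meets $A_2$ or has at least $r'$ members in $A_1$.

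**Claim 2.** *In each run of the pairing decoder, there is an admissible triple for which every distorted file has a vulnerable group. Hence $c^{(q)}_{\max}\le N_r(2q)$. Moreover, every admissible triple has at most $\frac12\binom{2q}r$ vulnerable $r$-sets.*

At light loads, the next claim removes the factor of two between Claims 1 and 2.

**Claim 3.** *Let $0<\eta\le1$ and $\kappa>0$. Suppose that $n_r(T)\le\kappa|T|$ whenever $|T|\le5q/\eta$. Then some randomized decoder has $c^{(q)}_{\max}\le(1+\eta)\kappa q$.*

## 4 Task Assignment

### 4.1 Task Assignment Based on Random Partitions

Draw $l$ independent uniformly random partitions of $\mathcal U$ into groups of size $r$, and give one file to each group. We call this the *random assignment*. It is drawn once and revealed to the adversary.

**Lemma 1.** *Give each worker a real label. Let $\mathcal B$ be a family of $r$-sets whose indicator is a symmetric nondecreasing function of the members' labels. Let $Z$ count the files of the random assignment with $F_i\in\mathcal B$, and let $\nu\ge f|\mathcal B|/\binom Kr$. Then, for all $u,t>0$,*

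$$\Pr\Big[Z\ge\nu+\sqrt{2\nu u}+\tfrac23u\Big]\le e^{-u},\qquad\Pr[Z\ge t]\le(e\nu/t)^t.$$

### 4.2 Task Assignment Based on Ramanujan Walks

For every $K$ and $h\ge3$, there is an $h$-regular bipartite multigraph with $K$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt{h-1}$ [15]. It can be computed in deterministic polynomial time [16]. For $K\ge r^2$ and $l\ge r3^{r-1}$, define the *walk assignment* as follows.

- **Step 1**: Compute such a graph with $h=\lfloor(l/r)^{1/(r-1)}\rfloor$. Identify both sides with $\mathcal U$, obtaining a directed multigraph with all in-degrees and out-degrees equal to $h$.
- **Step 2**: List its $Kh^{r-1}$ walks with $r$ vertices as the rows of an array. Append the groups of $l-rh^{r-1}$ copies of a fixed partition of $\mathcal U$ into $r$-sets. There are now $f$ rows, and each worker appears $l$ times.
- **Step 3**: While some row has a repeated entry, exchange one copy of that entry with any entry of a row disjoint from it. The final rows are the groups.

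## 5 Distortion Fraction Analysis

Let $H(s)=s\ln(eK/s)$, so that $\binom Ks\le e^{H(s)}$. Define

$$x_k(s)=\frac{H(s)}{\mu_k(s)},\qquad\Phi_k(s)=\mu_k(s)+\frac{H(s)}{\ln(e+x_k(s))}.$$

**Theorem 1.** *Fix an odd $r\ge3$. For all $l\ge3$ and $\max(r,\ln K)\le q<K/2$,*

$$c^*=\Theta_r\big(\Phi_r(2q)\big),\qquad c^*_{\rm maj}=\Theta_r\big(\Phi_{r'}(q)\big).$$

*Moreover, along any sequence of such parameters:*

- *if $x_r(2q)$ tends to $0$ or to $\infty$, then $c^*=(\frac12+o(1))\,\Phi_r(2q)$;*
- *if $x_{r'}(q)$ tends to $0$ or to $\infty$, then $c^*_{\rm maj}=(1+o(1))\,\Phi_{r'}(q)$.*

Equation (5) in the Appendix shows that $x_r(2q)=\Theta_r(\epsilon^{1-r}\ln(1/\epsilon)/l)$. Thus small $x$ means a heavy load, and large $x$ means a light load. Substitution gives the following special case.

**Corollary 1.** *Under the same assumptions, let $\epsilon\to0$ and $l=\epsilon^{-a+o(1)}$ for a fixed $a\ge0$. Then*

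$$\frac{c^*}f\sim\begin{cases}\dfrac r{r-1-a}\cdot\dfrac\epsilon l&\text{if }a<r-1,\\[2mm]\frac12(2\epsilon)^r&\text{if }a>r-1,\end{cases}
\qquad
\frac{c^*_{\rm maj}}f\sim\begin{cases}\dfrac r{r'-1-a}\cdot\dfrac\epsilon l&\text{if }a<r'-1,\\[2mm]\binom r{r'}\epsilon^{r'}&\text{if }a>r'-1.\end{cases}$$

Some growth condition on $q$ is necessary in Theorem 1. If $q$ is fixed and every $r$-set is a group exactly once, the pairing decoder distorts a bounded number of files, whereas $\Phi_r(2q)\to\infty$ as $K\to\infty$.

### 5.1 Bounds in the Heavy-Load Regime

The following result has absolute constants and holds for every $l$ and every odd $r\ge3$.

**Theorem 2.** *Write $\mu=\mu_r(2q)$ and $H=H(2q)$. Every scheme has $c^{(q)}_{\max}\ge\mu/2$. With probability at least $5/6$, the random assignment with the pairing decoder satisfies, for all $1\le q<K/2$ simultaneously,*

$$c^{(q)}_{\max}\le\tfrac12\mu+2\sqrt{\mu H}+3H.\tag{3}$$

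For $0<\eta\le1$ and $2q\ge r$, the right side of (3) is at most $(1+\eta)\mu/2$ once $H\le\eta^2\mu/36$. This condition is equivalent to

$$l\ge\frac{72\,r\epsilon\ln(e/(2\epsilon))}{\eta^2\,p_r(2q)}.$$

**Theorem 3.** *For fixed $r$, the walk assignment is computable in deterministic polynomial time. With the pairing decoder it satisfies, for every $q<K/2$,*

$$\hat\epsilon\le\tfrac12(2\epsilon)^r+O_r\big(l^{-1/(2r-2)}+1/K\big).$$

### 5.2 Bounds in the Light-Load Regime

Fix $r$ and $k\in\{r',r\}$. A *light sequence* is a sequence of triples $(K,l,s)$ with $l\ge3$, $\max(r,\ln K)\le s<K$ and $x=x_k(s)\to\infty$. Put

$$\kappa_0=\frac{\ln(eK/s)}{\ln x}.$$

Since $\mu_k(s)=H(s)/x$, we have $\Phi_k(s)\sim\kappa_0s$. The next two lemmas identify $\kappa_0$ as the optimal number of captured files per worker.

**Lemma 2.** *Fix $\eta>0$ and $C\ge1$. Along a light sequence, with probability $1-o(1)$, the random assignment has $n_k(T)\le(1+\eta)\kappa_0|T|$ for every $T$ with $|T|\le Cs$.*

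**Lemma 3.** *Along a light sequence, every assignment has $N_k(s)\ge(1-o(1))\kappa_0s$.*

### 5.3 Comparisons With Prior Work

The Latin-square scheme of ByzShield has $(K,f)=(rl,l^2)$. At these parameters, with $r$ and $\epsilon$ fixed and $l\to\infty$, Theorems 2 and 3 give $\hat\epsilon\to\frac12(2\epsilon)^r$. The right side of (1) is at least $3\epsilon^2$, so the improvement holds for every $\epsilon<1/2$. Aspis has the same limit with $\Theta_r(K^r)$ files instead of $K^2/r^2$.

**Table 1.** Limiting distortion fractions for $\epsilon=0.1$.

| $r$ | Bound (1) | Optimum with majority voting | Optimum over all decoders |
|---|---|---|---|
| 3 | 0.050 | 0.028 | 0.004 |
| 5 | 0.071 | 0.0086 | 0.00016 |
| 7 | 0.088 | 0.0027 | 0.0000064 |

**Example 1.** Let $(K,l,r,q)=(505,101,5,50)$, so $f=10201$. Bound (1) allows 716 distorted files. Here $e\mu_5(100)<7.8$ and $H(100)<262$. By Lemma 1, the random assignment has $N_5(100)\ge105$ with probability at most $e^{262}(7.8/105)^{105}<e^{-10}$. Outside this event, the pairing decoder distorts at most 104 files.

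Both the decoder and the assignment must change to reach order $\epsilon^r$. By (2), majority voting cannot do better than order $\epsilon^{r'}$. For the assignment, consider the Latin squares $\alpha i+j\pmod l$, $1\le\alpha\le r$, of [2] with $l$ prime. The $u^2$ files with $0\le i,j<u$ use at most $r(r+3)u/2$ workers. Taking $u=\lfloor4q/(r(r+3))\rfloor$ in Claim 1 gives $\hat\epsilon=\Omega_r(\epsilon^2)$ for every decoder when $q\ge r^2$.

## 6 Conclusions and Future Work

We determined the optimal worst-case distortion at a given replication and load, with and without the restriction to majority voting. The leading constant remains open when $x=\Theta(1)$. At light loads, we do not know whether a polynomial-time decoder can attain the optimal constant. Finally, the assignments with optimal load are random, and our deterministic construction needs a larger load for the same guarantee.

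## A Appendix

### A.1 Asymptotic Complexity

To process a file in Step 1 of Algorithm 1, keep a stack of workers outside $M$ with equal responses. Compare each new worker outside $M$ with the top of the stack. Push it if the stack is empty or the responses agree, and otherwise move both workers to $M$. Majority voting also takes $O(r)$ comparisons per file [8]. The total time is $O(Kld)$, which is linear in the size of the responses.

### A.2 Proof of Claim 1

Choose $T$ with $|T|\le2q$ and $n_r(T)=N_r(2q)$, and split it into sets $A,A'$ of size at most $q$. Fix vectors $\mathbf u\ne\mathbf u'$. On files with $F_i\subseteq T$, let the workers of $A$ return $\mathbf u$ and those of $A'$ return $\mathbf u'$. On all other files, let the true gradient and all responses be $\mathbf 0$.

These responses can arise when $A$ is Byzantine and the files inside $T$ have gradient $\mathbf u'$. They can also arise when $A'$ is Byzantine and those files have gradient $\mathbf u$. The decoder's output has the same distribution in both cases. For each file inside $T$, the two error probabilities therefore sum to at least one. In one of the two cases, the expected number of distorted files is at least $n_r(T)/2$. ∎

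### A.3 Proof of Claim 2

Put $D=M\setminus A$, $A_1=A\cap M$ and $A_2=A\setminus M$. The set $M$ consists of disjoint pairs, each containing a Byzantine. Hence $|D|\le|A_1|$, the triple is admissible, and $|D\cup A|\le2q$.

If $F_i\not\subseteq D\cup A$, then $F_i$ has an honest worker outside $M$, and Step 2 returns $\mathbf g_i$. If $F_i\subseteq D\cup A$ and $F_i$ misses $A_2$, then $F_i\subseteq M$. In that case Step 3 can err only if $|F_i\cap A_1|\ge r'$. Thus every distorted file has a vulnerable group.

For the count, take any admissible triple. Let $m=|D|$ and choose $A_0\subseteq A_1$ with $|A_0|=m$. A vulnerable set inside $D\cup A_0$ has a majority in $A_0$. By symmetry, and because $r$ is odd, there are $\frac12\binom{2m}r$ such sets. There are at most $\binom{q+m}r-\binom{2m}r$ other vulnerable sets. The total is at most

$$\binom{q+m}r-\frac12\binom{2m}r\le\frac12\binom{2q}r,$$

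since $n\mapsto\binom nr$ is convex on the nonnegative integers. ∎

### A.4 Proof of Claim 3

The decoder combines a closure operation, similar to those used for expanders in proof complexity [17], with a fractional form of Hakimi's bounded-degree orientation [18].

Compute $M$ as in Algorithm 1 and set $W=M$. While there is a set $X$ disjoint from $W$ with $|X|\le q$ and

$$n_r(W\cup X)-n_r(W)>(1+\eta)\kappa|X|,$$

add $X$ to $W$. Such an $X$ is nonempty, so the process terminates. Since $|M|\le2q$, at all times

$$n_r(W)\ge(1+\eta)\kappa(|W|-2q).$$

We claim that $|W|\le4q/\eta$ throughout. This holds initially. If it holds before a step, then $|W|\le5q/\eta$ after the step, and the hypothesis gives $n_r(W)\le\kappa|W|$. Comparing the two bounds on $n_r(W)$ gives $|W|\le2q(1+\eta)/\eta\le4q/\eta$.

The hypothesis therefore applies to all subsets of the final $W$. Any $t$ files inside $W$ thus involve at least $t/\kappa$ workers. By the max-flow min-cut theorem, there are weights $y_{iv}\ge0$, for $v\in F_i\subseteq W$, such that

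$$\sum_{v\in F_i}y_{iv}=1\quad\text{for each such }i,\qquad\sum_iy_{iv}\le\kappa\quad\text{for each }v\in W.$$

For a file inside $W$, output the response of worker $v$ with probability $y_{iv}$. The expected number of errors on these files is at most $\kappa|A\cap W|$.

For any other file, the workers in $F_i\setminus W$ agree because $M\subseteq W$. Output their response. It can be wrong only if $F_i\subseteq W\cup A$. By the stopping rule, the number of such files is at most

$$n_r(W\cup A)-n_r(W)\le(1+\eta)\kappa|A\setminus W|.$$

The two contributions sum to at most $(1+\eta)\kappa q$. ∎

### A.5 Proof of Lemma 1

A uniformly random permutation of a fixed real vector is negatively associated [19]. In particular, for nonnegative nondecreasing functions of disjoint sets of its coordinates, the expected product is at most the product of the expectations.

Generate each partition by permuting the workers and cutting the list into consecutive groups. Apply the stated fact to the permuted labels, and use independence between partitions. With $p=|\mathcal B|/\binom Kr$ and $\tau\ge0$, this gives

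$$\mathbb E\,e^{\tau Z}\le(1+p(e^\tau-1))^f\le\exp(\nu(e^\tau-1)).$$

The standard Bernstein and Chernoff computations now give

$$\Pr[Z\ge\nu+y]\le\exp\Big(-\frac{y^2}{2\nu+2y/3}\Big),\qquad\Pr[Z\ge t]\le(e\nu/t)^t,$$

where the second bound is trivial for $t\le\nu$. Take $y=\sqrt{2\nu u}+2u/3$. ∎

### A.6 Proof of Theorem 2

The lower bound follows from Claim 1 and (2).

Fix $q$ and an admissible triple. Label the workers in $D,A_1,A_2$ by $1,2,3$ respectively, and all others by $0$. An $r$-set is vulnerable exactly when all its labels are at least $1$ and either some label is at least $3$ or at least $r'$ labels are at least $2$. This condition is nondecreasing in the labels.

By Claim 2, Lemma 1 applies with $\nu=\mu/2$. Taking $u=4H$, the number of files with vulnerable groups exceeds the right side of (3) with probability at most $e^{-4H}$.

Since $H\ge2q$, there are at most $\binom K{2q}4^{2q}\le e^{3H}$ admissible triples. So (3) fails for this $q$ with probability at most $e^{-H}\le e^{-2q}$. Finally, $\sum_{q\ge1}e^{-2q}<1/6$. ∎

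We also record a bound for majority voting. Apply Lemma 1 to each set of $q$ workers, using its indicator as the labels and $u=2H(q)$. A union bound gives

$$c^*_{\rm maj}\le\mu_{r'}(q)+2\sqrt{\mu_{r'}(q)H(q)}+2H(q).\tag{4}$$

### A.7 Proof of Theorem 3

Let $Q$ be the transition matrix of the directed multigraph, and let $J$ have all entries $1/K$. Then $Q$ is doubly stochastic and

$$\|Q-J\|\le\lambda:=2\sqrt{h-1}/h\le1.$$

For $m\ge1$ we have $Q^m=J+(Q-J)^m$. Two given positions of a uniformly random walk therefore coincide with probability at most $1/K+\lambda$. Hence $O_r((\lambda+1/K)f)$ rows initially have a repeated entry.

Such a row meets at most $(r-1)l<f$ rows, so Step 3 can always find a disjoint row. Each exchange increases the number of distinct entries in the first row and does not decrease it in the second. Step 3 thus ends after $O_r((\lambda+1/K)f)$ exchanges, and it preserves all loads. The appended rows form a fraction at most $1-(h/(h+1))^{r-1}=O_r(1/h)$ of the array. So all but an $O_r(\lambda+1/K)$ fraction of the final rows are unaltered walks.

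For worker sets $S_1,\dots,S_r$ with diagonal projections $P_1,\dots,P_r$, a uniformly random walk $(v_1,\dots,v_r)$ satisfies

$$\Pr[v_j\in S_j\text{ for all }j]=\frac1K\mathbf 1^TP_1QP_2\cdots QP_r\mathbf 1\le\prod_{j=1}^r\frac{|S_j|}K+(r-1)\lambda.$$

The inequality follows by replacing the factors $Q$ by $J$ one at a time, as all the matrices have norm at most one.

Fix an admissible triple and use the labels of Section A.6. At most $3^r$ label sequences satisfy the vulnerability condition. By Claim 2, $r$ independent uniform workers have such a label sequence with probability at most $\frac12p_r(2q)+\binom r2/K$, where the last term accounts for repetitions. Summing the displayed inequality over these sequences, the fraction of files with vulnerable groups is at most

$$\tfrac12(2\epsilon)^r+O_r(\lambda+1/K).$$

Since $\lambda=O_r(l^{-1/(2r-2)})$, Claim 2 completes the proof. ∎

### A.8 Proof of Lemma 2

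Write $\delta=s/K$ and $L=\ln(e/\delta)$. A union bound over $k$-subsets of a group gives $p_k(s)\le2^r\delta^k$ for every $s$. For $s\ge r$ we also have

$$p_k(s)\ge\prod_{j=0}^{k-1}\frac{s-j}{K-j}\ge e^{-k}\delta^k.$$

Since $x=sL/(fp_k(s))$, it follows that

$$l\delta^{k-1}=\Theta_r(L/x).\tag{5}$$

Along a light sequence, (5) forces $\delta\to0$. Thus $L$, $K$ and $s$ tend to infinity. It also gives

$$\ln l=(k-1-1/\kappa_0+o(1))L,\qquad\text{and hence}\qquad 1/\kappa_0\le k-1+o(1).\tag{6}$$

Put $\kappa=(1+\eta)\kappa_0$. By (6), eventually $\kappa(k-1)\ge1$. For a set $T$ of size $j$, the mean of $n_k(T)$ is at most $2^rlj(j/K)^{k-1}$. By Lemma 1, some set of size $j$ has $n_k(T)\ge\kappa j$ with probability at most $\beta_j^j$, where

$$\beta_j=\frac{eK}j\left(\frac{e2^rl}\kappa\Big(\frac jK\Big)^{k-1}\right)^{\kappa}.$$

This expression is nondecreasing in $j$ because $\kappa(k-1)\ge1$. For $1\le j\le Cs$, we bound it by its value at $Cs$ and use (5):

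$$\ln\beta_j\le L+\kappa\big(-\ln x+\ln\ln x+O(1)\big)=-(\eta-o(1))L.$$

Thus $\beta_j\to0$ uniformly in this range, and $\sum_{1\le j\le Cs}\beta_j^j=o(1)$. ∎

### A.9 Proof of Lemma 3

We keep the notation of Section A.8, and say that $T$ *captures* file $i$ if $|F_i\cap T|\ge k$. If the lemma failed, it would fail by a fixed factor along a subsequence. By (6), we may therefore assume that $1/\kappa_0\to w\in[0,k-1]$. Implied constants may depend on $r$, $w$ and the fixed parameter $\eta$ below.

**Case 1: $w=k-1$.** Since $l\ge3$ and $k\ge r'$, we have $l/r\ge1/(k-1)$. Grow $T$ from the empty set while maintaining

$$|T|\le(k-1)n_k(T)+1.$$

If an uncaptured file meets $T$, capture it by adding at most $k-1$ workers. Otherwise every file meeting $T$ is captured, so $n_k(T)\ge l|T|/r\ge|T|/(k-1)$. In that case, add $k$ workers of any uncaptured file. Both moves preserve the invariant.

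Stop when $|T|>s-k$ or when all $f\ge s/(k-1)$ files are captured. Then $|T|\le s$ and $n_k(T)\ge(s-k)/(k-1)=(1-o(1))\kappa_0s$.

**Case 2: $w=0$.** Here $\kappa_0\to\infty$ and $l=e^{(k-1+o(1))L}$. In each group, designate one *head* and $k-1$ other workers as *anchors*.

Workers that head fewer than $l/(2r)$ files account for fewer than $f/2$ files. Hence a set $V$ of at least $K/(2r)$ workers each head at least $m=\lceil l/(2r)\rceil$ files. Keep exactly $m$ such files for each $v\in V$.

Fix $0<\eta<1/2$ and put $t=\lfloor(1-\eta)\kappa_0\rfloor$. Eventually $1\le t\le L\le m$. Choose a constant $\xi\in(0,1)$ with $(e\xi/\eta)^\eta\le e^{-(k+1)}$. Let $R$ contain each worker independently with probability $\xi\delta$. Let $X_v$ count the kept files with head $v$ whose anchors all lie in $R$, and set

$$Y=\sum_{v\in V}X_v\,\mathbf 1[X_v\ge t].$$

Each $X_v$ is a sum of $m$ increasing indicators, each with mean $\pi=(\xi\delta)^{k-1}$. We compare it with $B\sim\mathrm{Bin}(m,\pi)$ by a standard convex-order argument [20]. It uses Harris's inequality, which says that increasing functions of independent variables have nonnegative covariance.

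Let $\phi(z)=\max(z-t+1,0)$. Replace the indicators one at a time by fresh independent Bernoulli variables of mean $\pi$. If $I$ is the indicator being replaced and $\Sigma$ is the sum of the other terms, then

$$\phi(\Sigma+I)=\phi(\Sigma)+I\cdot\big(\phi(\Sigma+1)-\phi(\Sigma)\big).$$

Since $\phi$ is convex, both factors in the last product are increasing functions of the underlying independent variables. By Harris's inequality, the replacement cannot increase the expectation. Therefore

$$\mathbb E\big[X_v\mathbf 1[X_v\ge t]\big]\ge\mathbb E\phi(X_v)\ge\mathbb E\phi(B)\ge\Pr[B=t]\ge\Big(\frac{m\pi}t\Big)^t(1-\pi)^m.$$

By (5), $m\pi=\Theta(L/x)$. As $t\le L$, the last expression is at least

$$\exp\big(-t(\ln x+O(1))-O(L/x)\big)\ge e^{-(1-\eta+o(1))L}.$$

Since $K=se^{L-1}$, we get $\mathbb EY\ge se^{(\eta-o(1))L}$, which eventually exceeds $ts+1$.

The Chernoff bound and $s\ge\ln K$ give

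$$\Pr[|R|>\eta s]\le(e\xi/\eta)^{\eta s}\le K^{-(k+1)}.$$

By (5), eventually $Y\le f\le K^{k+1}$. So this event contributes at most $1$ to $\mathbb EY$, and some $R$ has $|R|\le\eta s$ and $Y\ge ts$.

Add to this $R$ any $\lfloor(1-\eta)s\rfloor$ heads with $X_v\ge t$, or all such heads if there are fewer. The resulting set has size at most $s$. Each file has only one head, so in either case the set captures at least $t\lfloor(1-\eta)s\rfloor$ files. Hence

$$N_k(s)\ge\big((1-\eta)^2-o(1)\big)\kappa_0s.$$

Since $\eta$ is arbitrary, this proves the case.

**Case 3: $0<w<k-1$.** We use the following results of Janzer, Sudakov and Tomon [13, Theorems 1.2 and 1.4]. Fix a real $\sigma>2$.

- **(a)** There is $C=C(\sigma)$ such that, for all sufficiently large $\Delta\le n^{1-2/\sigma}$, every $n$-vertex simple graph of average degree at least $\Delta$ has a nonempty set of at most $n\Delta^{-\sigma/(\sigma-2)}(\ln\Delta)^C$ vertices inducing average degree at least $\sigma$.
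- **(b)** For fixed $\zeta>0$ and all sufficiently large $n$, average degree at least $n^{1-2/\sigma+\zeta}$ guarantees such a set of size bounded in terms of $\sigma$ and $\zeta$.

Put $a=k-1-w$, so that $l=\delta^{-a+o(1)}$ by (6). Write $a=b+\alpha$, where $b\in\{0,\dots,k-2\}$ and $0<\alpha\le1$. Fix $0<\eta<\min(\alpha,1/2)$ and put

$$\theta=1-\alpha+\eta\in(0,1),\qquad t=\Big\lfloor\frac{(1-2\eta)s}{w+\eta}\Big\rfloor.$$

Note that $\theta+k-2-b=w+\eta$.

In each group, designate $k$ distinct workers: two *ends*, $b$ *anchors* and $k-2-b$ *extras*. A uniformly random set of $\lfloor\eta s\rfloor$ workers contains the anchors of a given file with probability $\Omega(\delta^b)$. Hence some set $R$ of this size contains the anchors of at least $K\delta^{-\alpha+o(1)}$ files. Form a multigraph $\Gamma$ on $\mathcal U$ by joining the two ends of each of these files.

We show that some set $S$ with $|S|\le\theta t+\eta s$ spans at least $t$ edges of $\Gamma$. Suppose not. Let $S$ be a largest set with $|S|\le\theta t+\eta s$ that spans at least $|S|/\theta$ edges; the empty set qualifies. Since $S$ spans fewer than $t$ edges, $|S|<\theta t$.

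The union of $S$ with a uniformly random set of $\lfloor\eta s\rfloor$ workers also spans fewer than $t$ edges. It spans each edge meeting $S$ with probability at least $\lfloor\eta s\rfloor/K$. So at most $tK/\lfloor\eta s\rfloor=O(K)$ edges meet $S$. Delete these edges, keeping all $K$ vertices. The remaining multigraph $\Gamma'$ still has at least $K\delta^{-\alpha+o(1)}$ edges.

We now find a nonempty set $S'$ of size $o(s)$ that spans at least $|S'|/\theta$ edges of $\Gamma'$. If some pair has multiplicity at least $2/\theta$, take that pair. Otherwise the underlying simple graph has average degree at least $\delta^{-(1-\theta+\eta)+o(1)}$. Put $\sigma=2/\theta$ and $\Delta=\delta^{-(1-\theta+\eta/2)}$.

- If $\Delta\le K^{1-\theta}$, then (a) gives a set of size at most $s\,\delta^{\eta/(2-2\theta)}\,O(L^C)=o(s)$.
- If $\Delta>K^{1-\theta}$, then the average degree is at least $\Delta^{1+\zeta}>K^{(1-\theta)(1+\zeta)}$ for a fixed $\zeta>0$, and (b) gives a set of bounded size.

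After removing isolated vertices, $S'$ is still nonempty and is disjoint from $S$. Then $S\cup S'$ contradicts the maximality of $S$. This proves that the required set exists.

Take that set, together with $R$ and the extras of $t$ files whose edges it spans. The union captures these $t$ files and has size at most

$$\theta t+2\eta s+(k-2-b)t=2\eta s+(w+\eta)t\le s.$$

Hence $N_k(s)\ge t$. Since $\eta$ is arbitrary, $N_k(s)\ge(1-o(1))s/w$, as required. ∎

### A.10 Proof of Theorem 1

Take $(k,s)=(r,2q)$ for $c^*$ and $(k,s)=(r',q)$ for $c^*_{\rm maj}$. Write $\mu$, $x$ and $\Phi$ for the corresponding quantities. We always have $\mu\le\Phi\le(1+x)\mu$. Theorem 2, (2) and (4) give, respectively for the two problems,

$$\tfrac12\mu\le c^*\le\big(\tfrac12+2\sqrt x+3x\big)\mu,\qquad\mu\le c^*_{\rm maj}\le\big(1+2\sqrt x+2x\big)\mu.\tag{7}$$

This proves both asymptotic formulas when $x\to0$.

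Suppose that $x\to\infty$, so that $\Phi\sim\kappa_0s$. For majority voting, Lemma 2 with $C=1$ and Lemma 3 give $c^*_{\rm maj}\sim\kappa_0q\sim\Phi$.

For arbitrary decoders, Claim 1 and Lemma 3 give $c^*\ge(1-o(1))\kappa_0q$. For any fixed $\eta\in(0,1]$, Lemma 2 with $C=3/\eta$ eventually supplies the hypothesis of Claim 3 with $\kappa=(1+\eta)\kappa_0$. Thus $c^*\le(1+\eta)^2\kappa_0q$. Since $\eta$ is arbitrary, $c^*\sim\kappa_0q\sim\Phi/2$.

Finally, suppose that $c^*/\Phi$ or $c^*_{\rm maj}/\Phi$ were not bounded between positive constants depending only on $r$. Then it would tend to $0$ or $\infty$ along some sequence of parameters. Pass to a subsequence on which $x$ is bounded or $x\to\infty$. The first possibility contradicts (7), and the second contradicts the asymptotic formulas just proved. ∎
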